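# A Logarithmic Limit to Learning in General Games with Nature's Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leoni (2014) asserts that Bayesian players with a grain of truth eventually play an approximate Nash equilibrium under the true law of nature, even when nature reacts to past actions and payoffs are general continuous functions of the play. This paper determines how much of that conclusion a learning process can deliver when it knows only the player's payoff and belief. Regret is measured relative to the payoff still at stake. One-player examples show that no process delivers the full conclusion. Suppose next that a player has $m$ actions, a horizon $H(t)$ that grows slowly to infinity, and optimization errors of at most $\eta_t\to0$. Under regularity conditions, which include that $\eta_tH(t)$ tends to $0$ or to $\infty$, the least worst-case number of periods up to $T$ with regret above $\alpha$ has logarithm asymptotic to
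$$\min\Big\{\ln T,\ H(T)\,\ln\frac1\alpha\,\ln\max\Big(m,\frac1{\eta_TH(T)}\Big)\Big\}.$$
The upper bound holds with any number of players. With a horizon of $c\ln t$, the threshold for the regret that can be guaranteed outside a set of periods of density zero is $e^{-1/(c\ln m)}$. With a discount factor $\lambda$, the threshold is $\lambda^{\lfloor1/\kappa\rfloor+1}$ for errors of size $t^{-\kappa}$, and $\max(\lambda-\kappa,0)$ for logit choice at temperature $\kappa/\ln t$.

## 1. Introduction

Suppose that several players meet period after period, that their payoffs depend on states drawn by nature, and that nature may react to what they did earlier. Equilibrium analysis usually takes the law of nature to be commonly known, following Harsanyi [1]. Leoni [2] proposes to derive this from learning. His Theorem 4 asserts that Bayesian optimizers with a grain of truth eventually play an approximate Nash equilibrium of the game with the true law. It is meant to extend Kalai and Lehrer [3] both to moves of nature and to payoffs more general than discounted sums.

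For exact optimizers the assertion fails for a familiar reason: a player who never tries an action does not learn how nature answers it (Rothschild [4], Kalai and Lehrer [5]). The natural repair is to allow small errors, and Leoni himself asks which learning processes yield his conclusion. We show that none does, and we compute how close a process can come. Under the regularity conditions of Section 3, the findings are as follows:

1. the optimal growth rate of the number of periods out of equilibrium is an explicit function of the horizon, the number of actions, and the size of the errors;
2. convergence in most periods can be guaranteed when the horizon is $o(\ln t)$, and no process guarantees it when the horizon is of order $\ln t$;
3. under discounting, errors that decay like a power of $t$ leave a positive gap, while logit choice at temperature $\kappa/\ln t$ closes it exactly when $\kappa\ge\lambda$.

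The lower bound hides a prize behind the sequence of actions that the player is least likely to try. Her belief is independent of her actions and contains the truth with a fixed positive weight. The upper bound rests on the observation that a costly underestimate of nature can always be exposed by a test that the player herself regards as cheap. Hence an almost rational player, exploring blindly, does as well as any process.

Hidden action sequences, or combination locks, are a standard source of bounds exponential in the horizon; see Whitehead [6] and Kearns et al. [7]. The closest earlier work is Lattimore and Hutter [8], from which we take the idea of fitting the environment to the strategy. They treat deterministic policies in the class of computable deterministic environments. They prove that convergence in all late periods is impossible, and that convergence on average is impossible for a horizon linear in $t$. They also use bursts of random actions under discounting. Our bounds cover randomized strategies, impose a grain of truth, locate the barrier at $\ln t$, and have exact constants.

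Positive results are known when the player is given a finite or countable list of environments that includes the true one [9–12]. Leoni's hypotheses supply only a belief, and Section 5.2 explains why this matters. Fudenberg and Levine [13] show that false beliefs two steps off the path can survive patient learning, and Fudenberg and He [14] obtain Nash limits in a population model with moves of nature. Both study steady states with a finite stage game. Logarithmic temperatures appear in Hajek [15] for annealing and in Singh et al. [16] for finite Markov decision processes. Our logit threshold needs no finite-state structure.

Section 2 describes the model, Section 3 states the results, and Section 4 derives them from three propositions. Section 5 discusses the assumptions. The remaining proofs are in the Appendices.

## 2. The Model

### 2.1. Plays and Beliefs

There are $n\ge1$ players with finite action sets, and a finite set of states. In each period $t=1,2,\dots$ the players and nature move simultaneously, and all moves are then observed. A history $h$ has length $|h|$, and $z(t)$ denotes the first $t$ periods of an infinite play $z$. A strategy $f_i$ assigns a mixed action to each history. A *law of nature* $\nu$ assigns a distribution of the state to each history.

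We fix a player $i$ and usually omit her index. Her *environment* is $e=(f_{-i},\nu)$. Her *belief* $\tilde e=(f^i_{-i},\nu^i)$ is an object of the same kind, updated by conditioning. Let $P$ and $\tilde P$ be the distributions of the play when she uses $f_i$ in $e$ and in $\tilde e$. The *grain of truth* condition is $P\ll\tilde P$: every event with positive true probability has positive believed probability.

Our examples satisfy a stronger condition. Let $L_\nu(h)$ be the product of the probabilities that $\nu$ gives to the states along $h$. We say that $\tilde\nu$ *contains $\nu$ with weight $w>0$* if $L_{\tilde\nu}\ge wL_\nu$ at every history. When the belief about the other players is correct, this gives $P\le\tilde P/w$.

### 2.2. Payoffs

The payoff $u$ is a function of the play that is continuous for the product topology. This is the continuity used in [2, Appendix B]. The *stakes* $\omega(h)$ are the maximum minus the minimum of $u$ over the plays that extend $h$. They are nonincreasing along every play and tend to zero uniformly.

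For $0<\beta<1$, let $K_\beta(t)$ be the largest $k$ such that some history $h$ with $|h|\le t$ has an extension $h'$ by $k$ periods with $\omega(h')>\beta\omega(h)$. Put $K_\beta(t)=0$ if there is no such $k$. This number is finite and nondecreasing in $t$.

A *horizon* is a nondecreasing function $H>1$ with $\sum_t1/H(t)=\infty$. It defines weights by
$$\Gamma_0=1,\qquad \gamma_t=\Gamma_{t-1}/H(t),\qquad \Gamma_t=\Gamma_{t-1}-\gamma_t. \tag{1}$$
An *$H$-weighted payoff* has the form $\sum_t\gamma_t\,r(a^t,s^t)$, where $a^t$ and $s^t$ are the actions and the state in period $t$. Its stakes are proportional to $\Gamma_{|h|}$. If $r$ is not constant, its function $K_\beta$ is
$$K^H_\beta(t)=\max\{k:\Gamma_{t+k}>\beta\Gamma_t\}.$$
The constant horizon $H=1/(1-\lambda)$ gives discounting at rate $\lambda$.

A positive function $\psi$ is *slowly varying* if $\psi(s)/\psi(t)\to1$ uniformly for $t/2\le s\le2t$. A horizon is *regular* if it is constant, or if it is slowly varying and tends to infinity. In the second case $H(t)=t^{o(1)}$, and (1) gives
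$$K^H_\beta(t)\sim H(t)\ln(1/\beta). \tag{2}$$
A continuous payoff, additive or not, has *horizon at most $H$* if $K_\beta(t)\le(1+o(1))K^H_\beta(t)$ for every $\beta$.

### 2.3. Equilibrium Concepts

Let $V_e(h)$ be the highest expected payoff that the player can obtain from $h$ in $e$. Her *regret* $R_e(h)$ is $V_e(h)$ minus her expected payoff from $h$ under $f_i$. Define $V_{\tilde e}$ and $R_{\tilde e}$ likewise.

**Definition 1.** Period $t$ is *$\alpha$-bad* along $z$ if $R_e(z(t))>\alpha\,\omega(z(t))$. The number of $\alpha$-bad periods $t\le T$ is $B_\alpha(T)$.

Some rescaling is needed, since otherwise every profile is an approximate equilibrium of all late continuation games. Under discounting, ours is the usual one. If a period is $\alpha$-bad for no player, the continuation strategies themselves form a Nash $\alpha$-equilibrium under the true law. Conversely, with one player, no strategy that induces the actual continuation play is an $\alpha$-equilibrium in an $\alpha$-bad period. So with one player, Leoni's conclusion says that almost surely, for each $\alpha>0$, only finitely many periods are $\alpha$-bad.

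**Definition 2.** A *tolerance* is a nonincreasing sequence $\eta=(\eta_t)$ in $(0,1]$. A strategy is *$\eta$-optimal* if $R_{\tilde e}(h)\le\eta_{|h|}\,\omega(h)$ whenever $\tilde P(h)>0$.

An exact best response is $\eta$-optimal for every $\eta$. Every strategy is $\eta$-optimal for $\eta\equiv1$.

The *loss* of an action $a$ at $h$, and its relative loss, are
$$\rho(h,a)=V_{\tilde e}(h)-\tilde E\big[V_{\tilde e}(h')\mid h,a\big],\qquad x(h,a)=\rho(h,a)/\omega(h).$$
Here $h'$ is the next history, $\tilde E$ is the expectation under the belief, and $x=0$ if $\omega(h)=0$. By the Bellman equation, $0\le x\le1$ and some action has zero loss. Telescoping and the continuity of $u$ show that $R_{\tilde e}(h)$ is the believed expectation of the sum of all losses from $h$ on.

## 3. The Main Result

For a horizon $H$, a tolerance $\eta$ and an integer $m\ge2$, put
$$\Lambda(t)=\ln\max\Big\{m,\frac1{\eta_tH(t)}\Big\},\qquad E_\alpha(T)=\min\big\{\ln T,\ K^H_\alpha(T)\Lambda(T)\big\}.$$

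**Theorem 3.** *Assume that $H$ is regular, that $\eta_tH(t)$ tends to $0$ or to $\infty$, and that $\Lambda$ is slowly varying. Let $0<\alpha<1$. If $H$ is constant, assume also that $\alpha<\lambda$ and that $\alpha$ is not an integer power of $\lambda$.*

*(1) For every $\varepsilon\in(0,1)$ there are a one-player game with $m$ actions, two states and an $H$-weighted payoff, a belief $\tilde\nu$ independent of the actions, and a weight $w>0$, with the following property. For every $\eta$-optimal strategy there is a law $\nu$, contained in $\tilde\nu$ with weight $w$, under which, with probability at least $1-\varepsilon$,*
$$\liminf_{T\to\infty}\frac{\ln(1+B_\alpha(T))}{E_\alpha(T)}\ge1-\varepsilon.$$

*(2) Suppose that $\eta_t\to0$. In any game, consider a player with at most $m$ actions whose payoff has horizon at most $H$. She has an $\eta$-optimal strategy, depending only on her payoff, her belief and $\eta$, such that whenever the grain of truth condition holds, almost surely,*
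$$\limsup_{T\to\infty}\frac{\ln(1+B_\alpha(T))}{E_\alpha(T)}\le1.$$

When $H\to\infty$, part (1) with $\eta\equiv1$ applies to all strategies, and hence to every learning process. Part (2) with $\eta_t=H(t+1)^{-1/2}$ has the same $\Lambda=\ln m$. Vanishing errors therefore suffice to attain the best growth rate.

**Corollary 4.** *Define $g$ in either of the following cases.*

*(a) $H$ and $\eta$ are as in Theorem 3, $H\to\infty$, and $H(t)\Lambda(t)/\ln t\to c\in[0,\infty]$. Put $g=e^{-1/c}$.*

*(b) $H=1/(1-\lambda)$ and $\eta_t=(t+1)^{-\kappa}$ with $\kappa>0$. Put $g=\lambda^{\lfloor1/\kappa\rfloor+1}$.*

*For $0<\alpha<g$, part (1) of Theorem 3 holds with the conclusion that the $\alpha$-bad periods have positive lower density. For $\alpha>g$, part (2) holds with the conclusion that they have density zero.*

In particular, for $H(t)\sim c\ln t$ the threshold over all processes is $e^{-1/(c\ln m)}$. This is the share of the stakes that lies more than $\log_mt$ periods ahead.

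The next statement answers Leoni's question about learning processes.

**Corollary 5.** *For every regular $H$, there are a one-player game with an $H$-weighted payoff and a belief independent of the actions, with the following property. For every strategy, Leoni's conclusion fails with positive probability under some law that the belief contains with positive weight.*

Our last result concerns a standard model of errors. The *logit strategy* with parameter $\kappa>0$ plays $a$ at a history $h$ of length $t$ with probability proportional to $(t+2)^{-x(h,a)/\kappa}$. Its temperature is $\kappa/\ln(t+2)$.

**Theorem 6.** *Consider a player with a $\lambda$-discounted payoff who uses the logit strategy.*

*(1) In any game, if the grain of truth condition holds and $\alpha>\max(\lambda-\kappa,0)$, then almost surely the $\alpha$-bad periods have density zero.*

*(2) Let $0<\alpha<\lambda-\kappa$ and $\varepsilon>0$. There are a one-player game, a belief, and a law contained in it with positive weight, for which the $\alpha$-bad periods have positive lower density with probability at least $1-\varepsilon$.*

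The example in part (2) has a false belief only one step off the path. Thus, under logit choice, deeper false beliefs do not raise the threshold.

## 4. Proof and Intermediary Results

We first present the example, then a general learning result, and then a strategy to which that result applies.

Fix a horizon $H$ and $0<\alpha<\beta<1$ such that $K^H_\beta(t_1)\ge1$ for some $t_1$. Put $\zeta=(\beta-\alpha)/6$. The actions are $0,\dots,m-1$, the states are $0$ and $1$, and the payoff is $H$-weighted with
$$r(a,s)=(1-\zeta)s+\zeta\,\mathbf 1\{a=0\}.$$
Its stakes are $\Gamma_{|h|}$. Define
$$\ell_b=K^H_\beta(t_b),\qquad t_{b+1}=t_b+K^H_\zeta(t_b)+1.$$
*Block* $b$ consists of the periods $t_b+1,\dots,t_{b+1}$. Its first $\ell_b$ periods form the *code phase*, and the others form the *prize phase*.

Under the belief $\tilde\nu$, the state is $0$ outside the prize phases. In the first period of a prize phase it is $1$ with probability $\zeta$, and this draw is repeated until the block ends.

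Given a strategy, let $\pi_b$ be the smallest believed probability of any sequence of $\ell_b$ actions in the code phase of block $b$.

**Proposition 7.** *(1) Always $\pi_b\le m^{-\ell_b}$. For an $\eta$-optimal strategy, also $\pi_b\le(\eta_{t_b}H(t_{b+1})/\zeta)^{\ell_b}$.*

*(2) Let $\mathcal A$ be a set of blocks with $\sum_{b\in\mathcal A}\pi_b\le\varepsilon$. There is a law $\nu$, contained in $\tilde\nu$ with weight $\zeta$, under which with probability at least $1-\varepsilon$ all but finitely many periods of the set*
$$D=\{t:\ t\le t_b\text{ and }\Gamma_{t_b}\ge(1-\zeta)\Gamma_t\text{ for some }b\in\mathcal A\}$$
*are $\alpha$-bad.*

We return to a general game. Let $\hat\omega(h)$ denote the largest stakes of a one-period extension of $h$.

**Definition 8.** Let $h=h_0,h_1,\dots,h_k$ be successive histories, with the player taking action $a_j$ at $h_j$. This continuation of $h$ is *$\beta$-cheap* if $k=0$ or
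$$\sum_{j<k}\rho(h_j,a_j)<\hat\omega(h_{k-1})-\beta\,\omega(h). \tag{3}$$

Write $x_j=x(h_j,a_j)$. Inequality (3) implies $\omega(h_j)\ge\hat\omega(h_{k-1})>\beta\omega(h)$ for $j<k$, and it bounds the total loss by $\omega(h)$. Hence every $\beta$-cheap continuation satisfies
$$k\le K_\beta(|h|),\qquad \sum_{j<k}x_j\le1/\beta. \tag{4}$$

**Proposition 9.** *Let $0<\beta<\alpha<1$, and let $K(t)\ge K_\beta(t)$ be a nondecreasing sequence of integers. Suppose that $f_i$ is $\eta$-optimal with $\eta_t\to0$. Suppose that along every $\beta$-cheap continuation of every history of length $t$, the product of the probabilities that $f_i$ gives to the player's actions is at least $p_t$. If the grain of truth condition holds, then almost surely*
$$\sum_{t\ \alpha\text{-bad}}\frac{p_t}{K(t)+1}<\infty.$$

We now define the *exploring strategy*. Put $J(t)=K_{1/2}(t)+1$. The player is privately either idle or exploring, and she starts idle. At a history $h$ of length $t$ she proceeds as follows:

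1. if idle, she starts exploring with probability $1/(4J(t))$;
2. if she is still idle, she plays an action with zero loss;
3. if she is exploring, she draws an action $a$ uniformly. With probability $\eta_t/(\eta_t+2x(h,a))$ she plays it and goes on exploring. Otherwise she plays an action with zero loss and becomes idle.

By Kuhn's theorem [17], this procedure is equivalent to a behavioral strategy.

**Proposition 10.** *The exploring strategy is $\eta$-optimal. If the player has at most $m$ actions, it satisfies the condition on cheap continuations in Proposition 9 with*
$$\frac1{p_t}=4J(t)\,m^{K}\Big(1+\frac2{\beta K\eta_{t+K}}\Big)^{K},\qquad K=K(t), \tag{5}$$
*where the last factor is $1$ if $K=0$.*

*Proof of Theorem 3.* (1) Choose $\beta>\alpha$ and $\delta>0$ such that $K^H_\beta(t)\ge(1+\delta)(1-\varepsilon)K^H_\alpha(t)$ for large $t$. This is possible by (2) if $H\to\infty$. If $H$ is constant, it is possible because $\alpha$ is not a power of $\lambda$. Consider the example above.

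The function $\psi=K^H_\beta\Lambda$ is slowly varying and tends to infinity. Block $b$ has length $O(H(t_b))$, so $H(t_{b+1})\sim H(t_b)$. Apply the first bound of Proposition 7(1) if $\eta_tH(t)\to\infty$, and the second otherwise. In both cases,
$$\ln(1/\pi_b)\ge(1-o(1))\,\psi(t_b). \tag{6}$$

Scan the blocks in order, and select block $b$ if $\pi_b\le(j+1)^{-1-\delta}$, where $j$ blocks have been selected before it. The selected $\pi_b$ are summable. Let $j(T)$ count the selected blocks with $t_b\le T$.

If every block with $T/2<t_b\le T$ is selected, then $j(T)\ge T^{1-o(1)}$. If one of them is not, then $j(T)+1>\pi_b^{-1/(1+\delta)}$ for that block. By (6), in either case
$$\ln(1+j(T))\ge(1-o(1))\min\{\ln T,\ \psi(T)/(1+\delta)\}\ge(1-\varepsilon-o(1))E_\alpha(T).$$
Discard finitely many selected blocks so that the remaining $\pi_b$ sum to at most $\varepsilon$. Proposition 7(2) gives $B_\alpha(T)\ge j(T)-O(1)$ with probability at least $1-\varepsilon$, which proves the claim.

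(2) Use the exploring strategy. Fix $\beta<\alpha$ and put $K(t)=\max\{K_\beta(t),K^H_\beta(t)\}$, so that $K\sim K^H_\beta$. The expression (5) is nondecreasing in $t$. Propositions 9 and 10 therefore give, almost surely,
$$B_\alpha(T)=O\big((K(T)+1)/p_T\big).$$

Here $K(T)$ is of order $H(T)$, and $J(T)=O(H(T))$. If $\eta_tH(t)\to\infty$, then $K\eta_{T+K}\to\infty$. Otherwise $\ln(1/(K\eta_{T+K}))=\Lambda(T+K)+O(1)$ and $\Lambda\to\infty$. In both cases,
$$\ln\Big(m+\frac{2m}{\beta K\eta_{T+K}}\Big)\sim\Lambda(T).$$
Moreover $\ln(4J(T)(K+1))=o(K\Lambda(T))$. Hence $\ln(1+B_\alpha(T))\le(1+o(1))K^H_\beta(T)\Lambda(T)$. Let $\beta$ increase to $\alpha$ along a sequence, and use also $B_\alpha(T)\le T+1$. ∎

*Proof of Corollary 4.* Let $\alpha<g$, and take $\beta\in(\alpha,g)$ in the example. In case (a), (2) and (6) give $\pi_b\le t_b^{-1-\delta}$ for some $\delta>0$ and all large $b$. In case (b), $\ell_b\ge\lfloor1/\kappa\rfloor+1>1/\kappa$, and Proposition 7(1) gives the same bound. So $\mathcal A$ can consist of all large blocks.

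The set $D$ then has positive lower density. Indeed, for constant $H$ it contains every large $t_b$, and the blocks have fixed length. For $H\to\infty$ it contains about $H(t_b)\ln(1/(1-\zeta))$ periods ending at $t_b$, while the blocks have length about $H(t_b)\ln(1/\zeta)$.

Now let $g<\alpha<1$. In case (a) we have $c\ln(1/\alpha)<1$, so Theorem 3(2) gives $B_\alpha(T)=o(T)$. In case (b), take $\beta\in(g,\alpha)$ and $K(t)=\lfloor1/\kappa\rfloor$. By (5), $p_t$ is at least a constant times $1/(t+1)$. Proposition 9 and Kronecker's lemma give density zero. ∎

*Proof of Corollary 5.* If $H\to\infty$, apply Theorem 3(1) with $\eta\equiv1$. If $H$ is constant, take the example with $\alpha<\beta<\lambda$. If the conclusion fails under $\nu=\tilde\nu$, we are done. Otherwise, by inequality (A.1) below, the conditional probability of a nonzero action tends to zero almost surely under $\tilde\nu$. Hence $\pi_b\to0$. Apply Proposition 7(2) to an infinite set of blocks with $\sum\pi_b\le1/2$. ∎

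## 5. Concluding Remarks

### 5.1. Several Players

As in [2, 3], the upper bounds assume a grain of truth. The assumption can hold for all players at once. Suppose that each $\nu^i$ contains $\nu$ with positive weight. It suffices to find a profile $f$ in which each $f_i$ is an exploring strategy for the belief $(f_{-i},\nu^i)$.

Consider pairs $(f,d)$ of strategy profiles, which form a compact convex set in the product topology. Map $(f,d)$ to the set of pairs $(f',d')$ such that:

1. each $d_i'(h)$ is supported on actions with zero loss against $(f_{-i},\nu^i)$;
2. each $f_i'$ results from the exploring procedure for that belief, with $d_i$ used wherever a zero-loss action is called for.

Losses are continuous in $f$, and the procedure gives every finite sequence of actions positive probability. So $f'$ is continuous in $(f,d)$, and the map has a closed graph and nonempty convex values. Glicksberg's fixed point theorem [18] gives the required profile. The same argument applies to logit strategies.

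### 5.2. Representation of Beliefs

Leoni [2, Section 5.2] observes that a mixture of environments may be replaced by one behavioral strategy. For an exact optimizer nothing is lost. For a player who experiments, the list of components carries extra information. Given a countable list that includes the truth, Cohen et al. [12] obtain almost sure convergence under discounting, while Corollary 5 rules this out given only the belief. There is no conflict: our belief contains uncountably many laws with weight $\zeta$, and the true one is chosen after the strategy.

### 5.3. Cases Not Covered

We do not determine the constant in Theorem 3 when $\eta_tH(t)$ has a finite positive limit. Matching bounds are proved only for regular horizons, although Propositions 7, 9 and 10 need no regularity. For example, take $H(t)=t+1$, which gives $\gamma_t=1/(t(t+1))$. Then $t_b$ grows geometrically and $\ell_b$ is of order $t_b$. So for every $\alpha<1$, Proposition 7 gives a positive lower density of $\alpha$-bad periods against every strategy.

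## Appendices

### A. Proof of Proposition 7

The first bound in (1) holds because there are $m^{\ell_b}$ sequences. Under $\tilde\nu$ the actions do not affect the states, so it is optimal always to play $0$. Hence, at a history of length $t$,
$$R_{\tilde e}(h)\ge\zeta\gamma_{t+1}\big(1-f(h)(0)\big)=\frac{\zeta\,\Gamma_t}{H(t+1)}\big(1-f(h)(0)\big). \tag{A.1}$$
An $\eta$-optimal strategy thus plays a nonzero action with probability at most $\eta_tH(t+1)/\zeta$, at every history of positive believed probability. Applying this to the sequence $1,\dots,1$ gives the second bound.

For (2), fix for each $b\in\mathcal A$ a sequence of believed probability $\pi_b$, called the *code* of block $b$. Let $\nu$ agree with $\tilde\nu$, with one exception. The first time that the player completes the code of a block in $\mathcal A$, the draw that opens the prize phase of that block is $1$ for sure. At most one draw is changed along any history, so $L_{\tilde\nu}\ge\zeta L_\nu$.

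Let $N$ be the event that no code is ever completed. The two laws agree until the first completion, so $P(N)=\tilde P(N)\ge1-\varepsilon$. By Lévy's zero–one law, $P(N\mid z(t))\to1$ almost surely on $N$.

The prize phase of block $b$ has total weight
$$W_b=\Gamma_{t_b+\ell_b}-\Gamma_{t_{b+1}}\ge(\beta-\zeta)\Gamma_{t_b}.$$
Take a history $h$ of length $t$ at which no code has been completed. Under $\nu$ and any continuation strategy, the expected weighted sum of the future states equals a constant independent of the strategy, plus
$$(1-\zeta)\sum_{b\in\mathcal A}W_b\,\Pr(\text{the first code completed is that of }b\mid h).$$
For the actual strategy this last sum is at most $\Gamma_tP(N^c\mid h)$.

Now let $t\in D$, with corresponding block $b$. The player can avoid the earlier codes and complete the code of $b$. This changes the action term of her payoff by at most $\zeta\Gamma_t$. Therefore
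$$\frac{R_e(h)}{\Gamma_t}\ge(1-\zeta)^3(\beta-\zeta)-\zeta-P(N^c\mid h)\ge\beta-5\zeta-P(N^c\mid h).$$
Since $\beta-5\zeta>\alpha$, almost surely on $N$ all large $t\in D$ are $\alpha$-bad. ∎

### B. Proof of Proposition 9

Write $\|Q-\tilde Q\|=\sup_A|Q(A)-\tilde Q(A)|$. The theorem of Blackwell and Dubins [19] states that if $P\ll\tilde P$, then $P$-almost surely
$$\|P(\cdot\mid z(t))-\tilde P(\cdot\mid z(t))\|\to0.$$
Comparing the true and believed payoffs of $f_i$ gives
$$R_e(h)\le V_e(h)-V_{\tilde e}(h)+R_{\tilde e}(h)+\omega(h)\,\|P(\cdot\mid h)-\tilde P(\cdot\mid h)\|.$$
Fix $\alpha'\in(\beta,\alpha)$. Almost surely, in all but finitely many $\alpha$-bad periods $t$, the history $h=z(t)$ satisfies
$$V_e(h)-V_{\tilde e}(h)>\alpha'\omega(h). \tag{B.1}$$

*Step 1: a cheap test.* Let $h$ have length $t$ and satisfy (B.1). Let $\sigma$ be a pure strategy that attains the maximum in the Bellman equation of $e$ at every history. Follow $\sigma$ from $h_0=h$, and put $\rho_j=\rho(h_j,\sigma(h_j))$. Let $k$ be the first $j\ge0$ with
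$$\hat\omega(h_j)-(\rho_0+\dots+\rho_j)\le\beta\omega(h).$$
Until then every continuation is $\beta$-cheap, including $h_0,\dots,h_k$. So $k\le K(t)$ by (4).

Let $Q$ and $\tilde Q$ be the distributions of $h_{k+1}$ under $\sigma$ in $e$ and in $\tilde e$. The Bellman equations give
$$V_e(h)=E_QV_e(h_{k+1}),\qquad V_{\tilde e}(h)=E_{\tilde Q}\big[V_{\tilde e}(h_{k+1})+\rho_0+\dots+\rho_k\big].$$
Also $V_e(h_{k+1})-V_{\tilde e}(h_{k+1})\le\hat\omega(h_k)$. By the definition of $k$,
$$V_e(h)-V_{\tilde e}(h)\le(E_Q-E_{\tilde Q})V_e(h_{k+1})+\beta\omega(h)\le\big(\|Q-\tilde Q\|+\beta\big)\omega(h).$$
Thus
$$\|Q-\tilde Q\|\ge\alpha'-\beta. \tag{B.2}$$

*Step 2: the test is informative.* Let $L(h)$ and $\tilde L(h)$ be the products of the probabilities that $e$ and $\tilde e$ give to the moves of nature and of the other players along $h$. Put $q=L/(L+\tilde L)$ and $\bar P=(P+\tilde P)/2$.

Under $\bar P$, the process $q_t=q(z(t))$ is a martingale in $[0,1]$ with limit $dP/d(P+\tilde P)$. The limit is positive $P$-almost surely. It is less than $1$ $\tilde P$-almost surely, and hence $P$-almost surely. The same holds for each $q_t$. Consequently
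$$\inf_tq_t(1-q_t)>0\qquad P\text{-almost surely.} \tag{B.3}$$

At $h$ as in Step 1, suppose $0<q(h)<1$, and put $\bar Q=q(h)Q+(1-q(h))\tilde Q$. For each value $y$ of $h_{k+1}$,
$$\bar Q(y)\big(q(y)-q(h)\big)=q(h)(1-q(h))\big(Q(y)-\tilde Q(y)\big). \tag{B.4}$$
Let $A_y$ be the event that the play follows $y$, except possibly for the player's own action in the last period of $y$. These events are disjoint, and $q$ does not depend on that last action. Since $h_0,\dots,h_k$ is cheap, $\bar P(A_y\mid h)\ge p_t\bar Q(y)$.

Put $\ell(t)=K(t)+1$, and let $\bar E$ denote expectation under $\bar P$. Conditional Jensen's inequality gives the first bound below. The Cauchy–Schwarz inequality, (B.4) and (B.2) give the second:
$$\begin{aligned}\bar E\big[(q_{t+\ell(t)}-q_t)^2\mid h\big]&\ge p_t\sum_y\bar Q(y)\big(q(y)-q(h)\big)^2\\&\ge4p_t\,q(h)^2(1-q(h))^2(\alpha'-\beta)^2.\end{aligned} \tag{B.5}$$

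*Step 3: total information is finite.* Fix $s$, and let $t_0$ be the smallest $t$ with $t<s\le t+\ell(t)$. There are at most $\ell(t_0)$ such $t$, and each has $\ell(t)\ge\ell(t_0)$. By the orthogonality of martingale increments,
$$\sum_t\frac{\bar E(q_{t+\ell(t)}-q_t)^2}{\ell(t)}\le\sum_s\bar E(q_s-q_{s-1})^2\le1.$$
So the corresponding series of conditional expectations is finite $\bar P$-almost surely, and hence $P$-almost surely. Together with (B.3) and (B.5), this proves the proposition. ∎

### C. Proof of Proposition 10

We first show that a spell of exploration under way at a history $h$ of length $t$ has expected remaining loss at most $\eta_t\omega(h)/2$. Suppose that this bound holds at the next histories. If the action drawn has relative loss $x$, the expected remaining loss is at most
$$\frac{\eta_t}{\eta_t+2x}\Big(x+\frac{\eta_t}2\Big)\omega(h)=\frac{\eta_t\,\omega(h)}2.$$
Backward induction proves the bound for losses up to any fixed date, and monotone convergence removes the date.

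From a history of length $s$, the stakes at least halve within $J(s)$ periods. Cut time into consecutive segments, the one beginning at $s$ having length $J(s)$. Since $J$ is nondecreasing, every play through $h$ satisfies
$$\sum_{s\ge t}\frac{\omega(z(s))}{J(s)}\le2\,\omega(h).$$
A new spell begins at $z(s)$ with conditional probability at most $1/(4J(s))$. So all new spells together have expected loss at most $\eta_t\omega(h)/4$. An idle player incurs no loss, and thus $R_{\tilde e}(h)\le\frac34\eta_t\omega(h)$.

Whatever her private state on reaching $h$, the player explores there with probability at least $1/(4J(t))$. She therefore takes the actions of a $\beta$-cheap continuation with probability at least
$$\frac1{4J(t)}\prod_{j<k}\frac1{m\,(1+2x_j/\eta_{t+K})}.$$
By (4), $k\le K$ and $\sum_jx_j\le1/\beta$. Pad the $x_j$ with zeros to obtain $K$ terms. The inequality of arithmetic and geometric means then gives (5). ∎

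### D. Proof of Theorem 6

Let the player have $m$ actions. Some action has zero loss, so the logit probability of an action with relative loss $x$ lies between $m^{-1}(t+2)^{-x/\kappa}$ and $(t+2)^{-x/\kappa}$.

(1) The expected relative loss at a history of length $t$ is at most $m\kappa/\ln(t+2)$. Summing with discounting shows that the strategy is $\eta$-optimal with $\eta_t=O(1/\ln t)$.

We may assume $\alpha<1$. Choose $\beta$ with $\max(\lambda-\kappa,0)<\beta<\min(\alpha,\lambda)$. For a cheap continuation with $k\ge1$, inequality (3) reads $\sum_{j<k}\lambda^jx_j<\lambda^k-\beta$. Hence
$$\sum_{j<k}x_j\le\lambda^{1-k}\sum_{j<k}\lambda^jx_j<\lambda-\beta<\kappa.$$
The length $k$ is bounded by a constant $K$, so Proposition 9 applies with $p_t=m^{-K}/(t+K+2)$. Kronecker's lemma gives density zero.

(2) Take actions and states in $\{0,1\}$, the stage payoff $r=s$, and blocks of a fixed length $M$. Since $\alpha+\kappa<\lambda$, we can choose $M\ge2$ and $0<\zeta<y<1$ such that
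$$x:=(y-\zeta)(\lambda-\lambda^M)>\kappa,\qquad(1-y)(\lambda-\lambda^M)>\alpha.$$

Under the belief, the state is $0$ in the first period of each block. In the second period it is $1$ with probability $y$ if the first action of the block was $0$, and with probability $\zeta$ otherwise. This draw is repeated until the block ends.

Action $1$ at the start of a block has relative loss $x$. At a history of length $t$ it is therefore played with probability at most $(t+2)^{-x/\kappa}$. Choose $b_0$ such that these bounds sum to at most $\varepsilon$ over the blocks $b\ge b_0$.

Let $\nu$ agree with the belief, with one exception. The first time that a block $b\ge b_0$ starts with action $1$, its draw is $1$ for sure. The belief contains $\nu$ with weight $\zeta$. The event $N$ that no such block starts with action $1$ has probability at least $1-\varepsilon$.

On $N$, consider the history $h$ at the start of a block $b\ge b_0$, and measure payoffs relative to the stakes. Playing $1$ now and $0$ afterwards gains $(1-y)(\lambda-\lambda^M)$ over always playing $0$. The logit strategy gains at most $P(N^c\mid h)$ over always playing $0$, and this tends to zero by Lévy's law. So, almost surely on $N$, the start of every late block is $\alpha$-bad. These periods have density $1/M$. ∎

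## References

[1] J. C. Harsanyi, "Games with incomplete information played by 'Bayesian' players. I. The basic model," *Management Science*, vol. 14, pp. 159–182, 1967.

[2] P. L. Leoni, "Learning in general games with nature's moves," research article, 2014.

[3] E. Kalai and E. Lehrer, "Rational learning leads to Nash equilibrium," *Econometrica*, vol. 61, pp. 1019–1045, 1993.

[4] M. Rothschild, "A two-armed bandit theory of market pricing," *Journal of Economic Theory*, vol. 9, pp. 185–202, 1974.

[5] E. Kalai and E. Lehrer, "Subjective games and equilibria," *Games and Economic Behavior*, vol. 8, pp. 123–163, 1995.

[6] S. D. Whitehead, "A complexity analysis of cooperative mechanisms in reinforcement learning," in *Proceedings of AAAI*, 1991.

[7] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, vol. 49, pp. 193–208, 2002.

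[8] T. Lattimore and M. Hutter, "Asymptotically optimal agents," arXiv:1107.5537, 2011.

[9] T. Lattimore, M. Hutter, and P. Sunehag, "The sample-complexity of general reinforcement learning," arXiv:1308.4828, 2013.

[10] J. Leike, T. Lattimore, L. Orseau, and M. Hutter, "Thompson sampling is asymptotically optimal in general environments," in *Proceedings of UAI*, 2016.

[11] J. Leike, J. Taylor, and B. Fallenstein, "A formal solution to the grain of truth problem," in *Proceedings of UAI*, 2016.

[12] M. K. Cohen, E. Catt, and M. Hutter, "A strongly asymptotically optimal agent in general environments," arXiv:1903.01021, 2019.

[13] D. Fudenberg and D. K. Levine, "Superstition and rational learning," *American Economic Review*, vol. 96, pp. 630–651, 2006.

[14] D. Fudenberg and K. He, "Patient learning in endogenous environments," arXiv:2611.37896, 2026.

[15] B. Hajek, "Cooling schedules for optimal annealing," *Mathematics of Operations Research*, vol. 13, pp. 311–329, 1988.

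[16] S. Singh, T. Jaakkola, M. L. Littman, and C. Szepesvári, "Convergence results for single-step on-policy reinforcement-learning algorithms," *Machine Learning*, vol. 38, pp. 287–308, 2000.

[17] R. J. Aumann, "Mixed and behavior strategies in infinite extensive games," in *Advances in Game Theory*, pp. 627–650, Princeton University Press, 1964.

[18] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proceedings of the American Mathematical Society*, vol. 3, pp. 170–174, 1952.

[19] D. Blackwell and L. Dubins, "Merging of opinions with increasing information," *Annals of Mathematical Statistics*, vol. 33, pp. 882–886, 1962.
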